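\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{propos}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\normtwo}[1]{\lVert #1 \rVert_2}
\newcommand{\normB}[1]{\lVert #1 \rVert_B}
\newcommand{\normF}[1]{\lVert #1 \rVert_F}
\newcommand{\define}{\stackrel{\text{def}}{=}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}

\title{An elementary proof of the error bound for randomized algorithms\\
for Generalized Hermitian Eigenvalue Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the bound of Saibaba, Lee and
Kitanidis on the expected error of the randomized range finder for
$Ax=\lambda Bx$. The existing proof rests on the spectral error bound of Halko,
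Martinsson and Tropp, and through it on a comparison theorem for Gaussian
processes and on the eigenvalue density of a Wishart matrix. We use none of
these. We add the samples one at a time and follow a single scalar potential,
using the Cauchy--Schwarz and Jensen inequalities. The resulting bound is
stronger: one of the two original terms disappears, and the constant in the
other decreases. We also treat complex matrices sampled with real Gaussian
vectors, which the algorithm allows but the existing argument does not cover.
\end{abstract}

\section{Introduction}

Let $A$ and $B$ be Hermitian $n\times n$ matrices, with $B$ positive definite.
The Generalized Hermitian Eigenvalue Problem (GHEP) asks for the solutions of
\[ Ax=\lambda Bx. \]
Saibaba, Lee and Kitanidis~\cite{SLK} approximate the $k$ dominant eigenmodes
by applying $C\define B^{-1}A$ to $k+p$ Gaussian vectors. If $P_B$ is the
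$B$-orthogonal projector onto the span of these samples, their main
result~\cite[Theorem 1]{SLK} is
\begin{equation}\label{eqn:old}
\E\normB{(I-P_B)C}\le\sqrt{\normtwo{B^{-1}}}
\left[\left(1+\sqrt{\frac{k}{p-1}}\right)\sigma_{B,k+1}
+\frac{e\sqrt{k+p}}{p}\,\tau\right],
\qquad \tau^2\define\sum_{j>k}\sigma_{B,j}^2 .
\end{equation}
The $B$-norm and the generalized singular values $\sigma_{B,j}$ are recalled in
Section~\ref{sec:alg}.

The weight $B$ is easily removed, so the difficulty in~\eqref{eqn:old} lies in
the unweighted bound of Halko, Martinsson and Tropp~\cite[Theorem 10.6]{HMT},
which is invoked in~\cite{SLK}. Its proof estimates the spectral norm of a
product of a scaled Gaussian matrix and a Gaussian pseudo-inverse. This takes
two substantial tools. One is an inequality obtained from Gordon's comparison
method for Gaussian processes~\cite{Gordon}. The other is the estimate of Chen
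and Dongarra~\cite{CD} for the smallest singular value, which comes from the
joint density of the Wishart eigenvalues. By contrast, the Frobenius error
bound~\cite[Theorem 10.5]{HMT} can be proved in a few lines. For refinements of
these bounds see~\cite{WC,TW,EW}, and for weighted norms see~\cite{SHB}.
Spectral bounds involving only a tail sum of squares, with larger constants,
were obtained in~\cite{HKNPU} from estimates for the extreme singular values of
Gaussian matrices.

Our main idea is to deduce the spectral bound from the Frobenius bound. We show
that $j$ additional samples turn a squared Frobenius error $x$ into an expected
squared spectral error of at most $x/(1+2j/\pi)$. Spending half of the
oversampling on each of the two stages gives~\eqref{eqn:old}, without its first
term.

The closest earlier argument that we know is Epperly's analysis of the randomly
pivoted Cholesky algorithm~\cite{Epperly}, which also makes the trace of the
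residual small first and then controls its norm through a potential. The
sampling there is adaptive and the potential is different. Our potential is
built from the barrier function of Batson, Spielman and Srivastava~\cite{BSS}
(see also~\cite{MSS}), which Srivastava and Vershynin~\cite{SV} applied to
independent random vectors. The estimate~\eqref{eqn:drop} below is a Gaussian
counterpart of the one-step trace formula for random pivoting~\cite{CETW}.
None of these results is assumed here: the proofs use only textbook linear
algebra and probability.

\section{Algorithms}\label{sec:alg}

The three eigensolvers in~\cite{SLK} begin with the steps in
Algorithm~\ref{alg:range}, and~\eqref{eqn:old} concerns only these steps.

\begin{algorithm}[!ht]
\begin{algorithmic}[1]
\REQUIRE $A,B\in\mathbb{C}^{n\times n}$ as above, and integers $k\ge1$, $p\ge2$
with $k+p\le n$.
\STATE Draw $\Omega\in\mathbb{R}^{n\times(k+p)}$ with independent standard
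normal entries.
\STATE Factor $C\Omega=QR$ with $Q^*BQ=I$.
\RETURN $Q$, which defines the projector $P_B\define QQ^*B$.
\end{algorithmic}
\caption{Randomized range finder for the GHEP}
\label{alg:range}
\end{algorithm}

The norm $\normB{x}=\sqrt{x^*Bx}$ induces the matrix norm
$\normB{X}=\normtwo{B^{1/2}XB^{-1/2}}$. The generalized singular values
$\sigma_{B,1}\ge\dots\ge\sigma_{B,n}\ge0$ are the entries of the diagonal matrix
$\Sigma_B$ in
\[ C=U\Sigma_BV^*,\qquad U^*BU=I,\qquad V^*V=I. \]
Since $B^{1/2}U$ is unitary, they are the ordinary singular values of
$M\define B^{1/2}C$. We write $\preceq$ for the positive semidefinite order and
$\re X$ for the entrywise real part of $X$.

\subsection{Approximating the range of $C$}

Let $\omega_1,\omega_2,\dots$ be independent standard Gaussian vectors in
$\mathbb{R}^n$, the first $k+p$ of which are the columns of $\Omega$. Let
$\Pi_j$ be the orthogonal projector onto the span of
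$M\omega_1,\dots,M\omega_j$, and put
\[ K_j\define M^*(I-\Pi_j)M. \]
Then $\tr K_j$ and $\normtwo{K_j}$ are the squared Frobenius and spectral norms
of the residual $(I-\Pi_j)M$. The matrix $\hat Q=B^{1/2}Q$ has orthonormal
columns, and its range contains that of $M\Omega$. Therefore
\begin{equation}\label{eqn:reduce}
\normB{(I-P_B)C}^2=\normtwo{(I-\hat Q\hat Q^*)MB^{-1/2}}^2
\le\normtwo{B^{-1}}\,\normtwo{K_{k+p}}.
\end{equation}

\subsection{Adding one sample}

Write $K=K_j$ and $\omega=\omega_{j+1}$. If $K=0$, then $K_{j+1}=0$. Otherwise
$K\omega\ne0$ almost surely, and a Gram--Schmidt step gives
$\Pi_{j+1}=\Pi_j+qq^*$ with $q=(I-\Pi_j)M\omega/\sqrt{\omega^*K\omega}$. Hence
$K_{j+1}$ equals
\begin{equation}\label{eqn:update}
\tilde K\define K-\frac{K\omega\omega^*K}{\omega^*K\omega},
\qquad\text{and}\qquad 0\preceq\tilde K\preceq K .
\end{equation}
This also shows that $\rank\Pi_j=\min\{j,\rank M\}$ almost surely.

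\section{Convergence and error bounds}\label{sec:conv}

The following proposition converts a Frobenius error into a spectral error.

\begin{propos}\label{prop:spectral}
For all integers $i,j\ge0$,
\[ \E\normtwo{K_{i+j}}\le\frac{\E\tr K_i}{1+2j/\pi}. \]
\end{propos}

\begin{proof}
Put $c=2/\pi$. For $K\succeq0$ and $0\le s<1/\normtwo{K}$ (with $1/0=\infty$),
let $\phi_K(s)=\tr\left[K(I-sK)^{-1}\right]$. For $t\ge1$, define the potential
\[ \Psi_t(K)\define\inf_{0\le s<1/\normtwo{K}}\
\frac{\phi_K(s)}{t+s\,\phi_K(s)} . \]
If $K\neq0$, the quotient is $(s+t/\phi_K(s))^{-1}$, and keeping only the
largest eigenvalue in $\phi_K$ shows that $0<1/\phi_K(s)\le1/\normtwo{K}-s$.
Thus the quotient tends to $\normtwo{K}$ at the right endpoint, and for $t=1$
it is never smaller than $\normtwo{K}$. At $s=0$ it equals $\tr K/t$. So, for
every $K\succeq0$,
\begin{equation}\label{eqn:ends}
\Psi_1(K)=\normtwo{K},\qquad
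\Psi_t(K)\le\min\{\normtwo{K},\ \tr K/t\}.
\end{equation}
It suffices to prove, for fixed $K\ne0$ and $\tilde K$ as
in~\eqref{eqn:update}, that
\begin{equation}\label{eqn:step}
\E\,\Psi_t(\tilde K)\le\Psi_{t+c}(K).
\end{equation}
Indeed, conditioning on the earlier samples then gives
\[ \E\normtwo{K_{i+j}}=\E\,\Psi_1(K_{i+j})\le\E\,\Psi_{1+c}(K_{i+j-1})
\le\dots\le\E\,\Psi_{1+cj}(K_i)\le\frac{\E\tr K_i}{1+cj}. \]

We first find the effect of one sample on $\phi_K$. The matrix
$L=K(I-sK)^{-1}$ satisfies $L=K+sKL$ and $dL/ds=L^2$. By the determinant
formula for a rank-one update,
\[ \det(I-s\tilde K)=\det(I-sK)\,\frac{\omega^*L\omega}{\omega^*K\omega}. \]
Taking logarithmic derivatives in $s$, we obtain
\[ \phi_{\tilde K}(s)=\phi_K(s)-\frac{\normtwo{L\omega}^2}{\omega^*L\omega}. \]
Diagonalizing $\re(L^2)$ gives
$\normtwo{L\omega}^2=\tr(L^2)\sum_l w_l g_l^2$, where the $g_l$ are standard
normal and the weights $w_l\ge0$ sum to one. Since
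$(\sum_l w_lg_l^2)^{1/2}\ge\sum_l w_l|g_l|$ and $\E|g_l|=\sqrt c$, the
Cauchy--Schwarz inequality yields
\begin{equation}\label{eqn:drop}
\phi_K(s)-\E\,\phi_{\tilde K}(s)
=\E\,\frac{\normtwo{L\omega}^2}{\omega^*L\omega}
\ge\frac{(\E\normtwo{L\omega})^2}{\E\,\omega^*L\omega}
\ge c\,\frac{\tr(L^2)}{\phi_K(s)} .
\end{equation}

We now prove~\eqref{eqn:step}. If the infimum defining $\Psi_{t+c}(K)$ is not
attained, it equals the limit $\normtwo{K}$ at the right endpoint,
and~\eqref{eqn:step} follows from
$\Psi_t(\tilde K)\le\normtwo{\tilde K}\le\normtwo{K}$. Otherwise, let $s$ attain
it and write $\phi=\phi_K(s)$. This $s$ maximizes $s+(t+c)/\phi_K(s)$, so the
right derivative $1-(t+c)\tr(L^2)/\phi^2$ is at most zero.
Then~\eqref{eqn:drop} gives
\[ \E\,\phi_{\tilde K}(s)\le\phi-\frac{c\,\phi}{t+c}=\frac{t\,\phi}{t+c}. \]
The same $s$ is admissible for $\tilde K$, and $x\mapsto x/(t+sx)$ is
increasing and concave for $x\ge0$. By Jensen's inequality,
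\[ \E\,\Psi_t(\tilde K)
\le\E\,\frac{\phi_{\tilde K}(s)}{t+s\,\phi_{\tilde K}(s)}
\le\frac{\phi}{t+c+s\phi}=\Psi_{t+c}(K). \qedhere \]
\end{proof}

Combining Proposition~\ref{prop:spectral} with the Frobenius error bound gives
the main result. That bound and the remaining arithmetic are in the Appendix.

\begin{theorem}\label{thm:main}
Let $A,B\in\mathbb{C}^{n\times n}$ be Hermitian, with $B$ positive definite,
and let $P_B$ be computed by Algorithm~\ref{alg:range}. Then
\begin{equation}\label{eqn:new}
\left(\E\normB{(I-P_B)C}^2\right)^{1/2}\le\sqrt{\normtwo{B^{-1}}}\;
\frac{\sqrt{\pi(2k+p)}}{p}\left(\sum_{j=k+1}^n\sigma_{B,j}^2\right)^{1/2}.
\end{equation}
In particular, inequality~\eqref{eqn:old} holds.
\end{theorem}

The absence of a separate term in $\sigma_{B,k+1}$ is consistent with the
Eckart--Young theorem. The approximation $\Pi_{k+p}M$ may have rank $k+p$, so
the relevant lower bound on its error is $\sigma_{B,k+p+1}$, which is at most
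$\tau/\sqrt{p+1}$.

For real $A$ and $B$, the proof is complete at the end of
Section~\ref{sec:frob}. Section~\ref{sec:complex} is needed only because the
algorithm uses a real $\Omega$ even when $A$ and $B$ are complex. The argument
in~\cite{SLK} treats $V^*\Omega$ as a standard Gaussian matrix, which is
justified when $V$ is real. For complex $V$, two rows of $V^*\Omega$ can be
complex conjugates of each other. Proposition~\ref{prop:spectral} is unaffected
by this, but the Frobenius bound requires a different proof.

\section{Discussion and conclusions}

We have derived~\eqref{eqn:old} from the Frobenius error bound and the one-step
inequality~\eqref{eqn:step}, without estimating an extreme singular value of any
Gaussian matrix. For real matrices, the only facts used about the normal
distribution are its rotation invariance, its variance, and the values
$\E|g|=\sqrt{2/\pi}$ and $\E[1/\chi^2_d]=1/(d-2)$. The argument places no
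condition on $M$, so it also proves~\cite[Theorem 10.6]{HMT} with the improved
factor in~\eqref{eqn:new}. We do not claim that this factor is optimal.

\section{Appendix: Error estimation}

\subsection{The Frobenius error and the proof of Theorem~\ref{thm:main}}
\label{sec:frob}

For real matrices, the next bound and its proof are essentially those
of~\cite[Theorem 10.5]{HMT}.

\begin{propos}\label{prop:frob}
For every integer $a\ge1$, we have $\E\tr K_{k+a+1}\le(1+k/a)\,\tau^2$.
\end{propos}

\begin{proof}[Proof for real $M$]
Take $V=[V_1\ V_2]$ real, where $V_1$ has $k$ columns, and let $\Sigma_2$ be the
trailing $(n-k)\times(n-k)$ block of $\Sigma_B$. With
$G=[\omega_1,\dots,\omega_{k+a+1}]$, the matrices $G_1=V_1^*G$ and $G_2=V_2^*G$
are independent and standard Gaussian, and $G_1G_1^\dagger=I$ almost surely.
Since orthogonal projection minimizes the residual,
\[ \tr K_{k+a+1}\le\normF{M-MGG_1^\dagger V_1^*}^2
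=\normF{\Sigma_2(V_2^*-G_2G_1^\dagger V_1^*)}^2
=\tau^2+\normF{\Sigma_2G_2G_1^\dagger}^2 . \]
The last term has mean $\tau^2\,\E\tr[(G_1G_1^*)^{-1}]$. Each of the $k$
diagonal entries of $(G_1G_1^*)^{-1}$ is the reciprocal of the squared distance
from one row of $G_1$ to the span of the others. That squared distance is a
$\chi^2_{a+2}$ variable, so the entry has mean $1/a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $a=\lceil p/2\rceil$ and $j=p-a-1\ge0$. Then $2j\ge p-3$, so
$1+2j/\pi\ge p/\pi$. By Propositions~\ref{prop:spectral} and~\ref{prop:frob},
\[ \E\normtwo{K_{k+p}}\le\frac{\E\tr K_{k+a+1}}{1+2j/\pi}
\le\frac{\pi}{p}\left(1+\frac{2k}{p}\right)\tau^2 . \]
Together with~\eqref{eqn:reduce}, this is~\eqref{eqn:new}.
Inequality~\eqref{eqn:old} follows because the mean is at most the root mean
square, and $\pi(2k+p)\le2\pi(k+p)<e^2(k+p)$.
\end{proof}

\subsection{Complex matrices with real samples}\label{sec:complex}

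\begin{proof}[Proof of Proposition~\ref{prop:frob} for complex $M$]
Put $r=a+2$ and $m=k+r$. If $\rank M<m$, then $K_{m-1}=0$ almost surely and we
are done. Otherwise $\tau>0$, and with $G=[\omega_1,\dots,\omega_m]$ the Gram
matrix $S=G^*M^*MG$ is almost surely positive definite. We claim that
\begin{equation}\label{eqn:det}
\E\,\frac{\det S}{\det(S+tI)}\le(1+t/\tau^2)^{-r}\qquad\text{for all }t>0 .
\end{equation}

We first deduce the proposition from this claim. The squared distance from
$M\omega_m$ to the span of the earlier samples is
$1/(S^{-1})_{mm}=\omega_m^*K_{m-1}\omega_m$, and its mean is $\E\tr K_{m-1}$.
Let $z\in\mathbb{R}^m$ be standard Gaussian and independent of $G$. The law of
$G$ is invariant under right multiplication by real orthogonal matrices, so
$z^*S^{-1}z$ has the same law as $\normtwo{z}^2(S^{-1})_{mm}$. Using
$1/x=\frac12\int_0^\infty e^{-tx/2}\,dt$ and integrating over $z$, we get
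\begin{align*}
\frac{\E\tr K_{m-1}}{m-2}=\E\,\frac1{z^*S^{-1}z}
&=\frac12\int_0^\infty\E\det\bigl(I+t\re(S^{-1})\bigr)^{-1/2}\,dt\\
&\le\frac12\int_0^\infty\E\det(I+tS^{-1})^{-1/2}\,dt\\
&\le\frac12\int_0^\infty(1+t/\tau^2)^{-r/2}\,dt=\frac{\tau^2}{a}.
\end{align*}
The first inequality is the concavity of $\log\det$, applied to $I+tS^{-1}$ and
its complex conjugate. The second follows from~\eqref{eqn:det} and Jensen's
inequality. Since $m-2=k+a$, this is the required bound.

To prove~\eqref{eqn:det}, fix $t$ and consider the polynomial
\[ F(G)=\det(S+tI)-(1+t/\tau^2)^r\det S . \]
Let $\E_\Gamma$ denote expectation when the columns of $G$ are instead
independent real $\mathcal N(0,\Gamma)$ vectors, with $0\prec\Gamma\preceq I$.
We show that $\E_\Gamma F\ge0$. The eigenvalues $\mu_1\ge\dots\ge\mu_n$ of
$W=M\Gamma M^*\preceq MM^*$ satisfy $\mu_l\le\sigma_{B,l}^2$. Write $e_j$ for
the $j$th elementary symmetric polynomial. A $j\times j$ minor of $MG$ with row
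set $J$ has mean squared modulus $j!\det W_{J,J}$, as one sees by expanding it
over permutations and using the independence of the columns. By the
Cauchy--Binet formula, each $j\times j$ principal minor of $S$ therefore has
mean $j!\,e_j(\mu)$. Hence
\[ \E_\Gamma\det S=m!\,e_m(\mu),\qquad
\E_\Gamma\det(S+tI)=m!\sum_{i=0}^m\frac{t^i}{i!}\,e_{m-i}(\mu). \]
Every monomial of $e_m(\mu)$ contains at least $r$ indices larger than $k$.
Counting the ways to split off $i$ of them (compare~\cite{GS}), we find for
$0\le i\le r$ that
\[ \binom ri e_m(\mu)\le e_i(\mu_{k+1},\dots,\mu_n)\,e_{m-i}(\mu)
\le\frac{\tau^{2i}}{i!}\,e_{m-i}(\mu). \]
Multiplying by $m!\,(t/\tau^2)^i$ and summing over $i$ gives
$\E_\Gamma F\ge0$.

Finally, let $u\in\mathbb{C}^n$ have the density $\pi^{-n}e^{-u^*u}$. The
complex Gaussian integral gives
\[ \frac{t^m}{\det(S+tI)}=\frac1{\det(I+MGG^*M^*/t)}
=\E_u\exp\left(-\frac1t\sum_{l=1}^m|u^*M\omega_l|^2\right). \]
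For fixed $u$, the exponential times the standard Gaussian density of $G$ is a
positive multiple of the density defining $\E_\Gamma$, with
\[ \Gamma=\left(I+\tfrac2t\re(M^*uu^*M)\right)^{-1}\preceq I . \]
We may exchange the expectations over $G$ and $u$, because $F$ is a polynomial
and the exponential is at most one. It follows that
$\E[F(G)/\det(S+tI)]\ge0$, which is~\eqref{eqn:det}.
\end{proof}

\end{document}
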